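# Mixing an Exact Likelihood with Normal Confidence Densities Can Be Worse Than Using Either Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Yu et al. (2026) integrate an internal study with external summary statistics by multiplying the internal likelihood by normal confidence densities. Their estimator lies between two older ones, which summarize every study or use the likelihood of every study. We ask whether it also lies between them in risk. In Gaussian linear models with linear links and unknown study-specific error variances, it does not. At every sample size, each internal contrast either is unaffected by the external studies or has a mean squared error that is unbounded in the external variances, although all links are correct. For contrasts shared by all studies, we determine the critical moment of the error under a general radial confidence density; it is zero for every log-concave one. The two older estimators behave well for any number of studies. The summary estimator is never worse than the internal estimator, over all linear links and designs, exactly when a classical condition on the degrees of freedom holds. The individual participant data estimator attains all but a fraction $O(1/n)$ of the gain available with known variances, provided that the shared and study-specific parameters have bounded dimension and the smallest sample size $n$ is large.

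**Keywords:** heterogeneous auxiliary information, confidence density, individual participant data, common regression coefficients, finite-sample risk

## 1. Introduction

An analyst often holds the records of one study and only the published results of several others. Confidence densities allow such results to be combined even when the studies estimate different functions of a common parameter. A standard example, used by Liu et al. (2015) and Yu et al. (2026), is the collection of trials

$$Y_{kj}=\alpha_k+\beta_1X_{kj}+\beta_2Z_{kj}+\beta_3X_{kj}Z_{kj}+\epsilon_{kj},\qquad \epsilon_{kj}\sim N(0,\sigma_k^2). \tag{1}$$

Each trial has its own intercept and error variance, and some may hold a covariate fixed. Three estimators are available.

**Case 1 (Every study summarized):** Each study contributes the normal confidence density formed from its estimate and estimated covariance matrix. The product is maximized (Liu et al., 2015).

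**Case 2 (Every study exact):** The likelihoods of all studies are multiplied. This gives the individual participant data (IPD) estimator, the usual benchmark (Lin and Zeng, 2010).

**Case 3 (A mixture):** The internal study contributes its likelihood, and the external studies contribute normal confidence densities (Yu et al., 2026).

The three are equivalent to first order. The mixture replaces one approximation in Case 1 by the exact likelihood, so one expects its performance to fall between the other two. Yu et al. (2026, Section 4.1) also conclude from simulations that it improves on the internal estimator at any sample size. This raises a question that first-order theory cannot answer: *is a mixture of exact and summarized studies as safe as the two procedures that it mixes?*

We answer it for Gaussian linear models with linear links and unknown error variances, and make two contributions.

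First, the mixture is not safe at any sample size. Every internal contrast that could gain from the external studies has unbounded worst-case risk (Theorem 2). For contrasts shared by all studies, the critical moment of the error is given by a simple formula in the tails of the confidence densities (Theorem 3). For such contrasts, unless the studies are very small, exactly two of the $2^{K+1}$ ways of choosing which of $K+1$ studies to summarize have risk within a bounded factor of the known-variance benchmark: all and none (Corollary 4).

Second, both unmixed estimators improve on the internal estimator under conditions that do not involve $K$ or the variances. For the summary estimator, we give a necessary and sufficient condition on the degrees of freedom, over all linear links (Theorem 5). For the IPD estimator, we give a finite-sample efficiency bound when the parameter blocks have bounded dimension and all studies are large enough (Theorem 6).

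The closest earlier work concerns a common normal mean. Graybill and Deal (1959) and Khatri and Shah (1974) determined when the weighted mean of two samples beats each sample mean. Norwood and Hinkelmann (1977) and Shinozaki (1978) treated more samples. Kubokawa (1987) considered two regressions, and Kubokawa (1990) several regressions under quadratic loss. Theorem 5 shows that the classical condition remains exact, contrast by contrast, for any number of singular and noncommuting information matrices. Its proof uses Chebyshev's association inequality, in the tradition of Bhattacharya (1984). Kurata and Kariya (1996) bound the covariance of estimators whose weights are estimated, and Guerre and Wang (2026) study many estimated weights asymptotically.

For maximum likelihood, Neyman and Scott (1948) studied the limit of many samples, and Pal et al. (2007) compared it with the weighted mean of two samples. We know of no earlier finite-sample dominance result for it that is uniform in $K$, and of no finite-sample risk analysis of the mixture. The mechanism behind Theorem 2 is familiar in Bayesian work: when two sources conflict, the one with lighter tails prevails (Dawid, 1973; O'Hagan and Pericchi, 2012). Here such conflicts arise under a correct model, and they are frequent enough to make the risk unbounded.

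Section 2 treats the mixture, and Section 3 the two unmixed estimators. Section 4 discusses the scope of the results. All proofs are in Appendix A.

## 2. Risk of a mixture of individual data and summary results

We first write the three estimators in a common form and then study the mixture.

### 2.1 Setting and notation

Study $0$ is internal, and studies $1,\dots,K$ are external, with $K\ge1$. They are independent, and

$$y_k=X_k\theta^*+\sigma_k\varepsilon_k,\qquad \varepsilon_k\sim N(0,I_{n_k}).$$

The fixed $n_k\times p$ matrix $X_k$ is the design of study $k$ multiplied by its linear link. It has rank $d_k\ge1$ and row space $\mathcal R_k$, and $\nu_k=n_k-d_k\ge1$. The stacked matrix has rank $p$. The parameter $\theta^*$ and the vector $\sigma=(\sigma_0,\dots,\sigma_K)$ are unknown. This covers Model (1), including trials with fixed covariates.

Let $P_k$ project onto the columns of $X_k$, and let $S_k=|y_k-P_ky_k|^2$. The error variance is estimated by $S_k/m_k$, where $m_k>0$ is fixed. The usual choices are $m_k=\nu_k$ and, for the observed information, $m_k=n_k$. The Wald distance of study $k$ is

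$$Q_k(\theta)=m_k|P_ky_k-X_k\theta|^2/S_k .$$

Its normal confidence density is proportional to $e^{-Q_k/2}$. Its likelihood, maximized over $\sigma_k$, is proportional to $(1+Q_k/m_k)^{-n_k/2}$. If the studies in a set $E$ are kept exact, the estimator is therefore

$$\hat\theta_E=\arg\min_\theta\Big\{\sum_{k\in E}n_k\log\big(1+Q_k(\theta)/m_k\big)+\sum_{k\notin E}Q_k(\theta)\Big\}. \tag{2}$$

Ties are broken lexicographically. We write $\hat\theta_S$, $\tilde\theta$ and $\hat\theta_{IPD}$ for the choices $E=\emptyset$, $E=\{0\}$ and $E=\{0,\dots,K\}$. Thus $\tilde\theta$ is the estimator of Yu et al. (2026) when the internal likelihood includes the unknown variance $\sigma_0^2$.

Put $A_k=X_k^TX_k/\sigma_k^2$. For a nonzero contrast $c\in\mathcal R_0$, define

$$V_0=c^TA_0^{+}c,\qquad V=c^T\Big(\sum_{k=0}^KA_k\Big)^{-1}c .$$

These are the variances of the internal least squares estimator and of the oracle, which is weighted least squares with known $\sigma$.

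Call $c$ **linked** if there is no $x$ with $A_0x=c$ and $X_kx=0$ for all $k\ge1$. This is equivalent to $V<V_0$ and does not depend on $\sigma$ (Appendix A.1). In Model (1) with full-rank designs, every slope is linked. So is the internal intercept, unless its internal estimate is uncorrelated with the slope estimates.

**Remark 1** *With $m_k=\nu_k$, the function $(1+Q_k/\nu_k)^{-n_k/2}$ is proportional to the multivariate Student confidence density of study $k$. Hence $\hat\theta_{IPD}$ can be computed from the published summaries and sample sizes. The estimators in (2) differ only in the tails that they assign to each study.*

### 2.2 Unbounded risk

**Theorem 2** *Fix the sample sizes, the designs, $\sigma_0$, and a nonzero $c\in\mathcal R_0$.*

*(a) If $c$ is not linked, then every $c^T\hat\theta_E$ equals the internal estimator.*

*(b) If $c$ is linked, there is $a>0$ such that, for $\sigma_1=\dots=\sigma_K=\tau\sigma_0$ and all large $\tau$,*

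$$\mathbb P\big\{|c^T(\tilde\theta-\theta^*)|\ge\tau\sqrt{V_0}\big\}\ge a(\log\tau)^{-(\nu_1+\dots+\nu_K)/2}.$$

*In particular, $\mathbb E|c^T(\tilde\theta-\theta^*)|^q\to\infty$ as $\tau\to\infty$, for every $q>0$.*

The external studies in (b) are correct but very imprecise, so they ought to be harmless. The difficulty is that the internal likelihood can explain a discrepancy of size $\tau$ by enlarging $\sigma_0$, at a cost of only about $2n_0\log\tau$. The normal confidence densities have no such freedom. They prevail once their standard errors are understated by a factor of order $\sqrt{\log\tau}$, and the resulting error is of order $\tau$.

### 2.3 General confidence densities

We next ask which external densities can safely be multiplied by an exact likelihood. Let study $k$ contribute $\exp\{-g_k(Q_k)/2\}$, where $g_k$ is continuous, nondecreasing and unbounded, with $g_k(0)=0$. Define

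$$\tilde\theta_g=\arg\min_\theta\Big\{n_0\log(1+Q_0/m_0)+\sum_{k=1}^Kg_k(Q_k)\Big\},\qquad b_k=\limsup_{t\to\infty}\frac{g_k(t)}{\log t}\in[0,\infty].$$

Call $c\neq0$ **shared** if it belongs to every $\mathcal R_k$. Let $W_k=Q_k(\theta^*)$, which is distributed as $m_k\chi^2_{d_k}/\chi^2_{\nu_k}$ with independent numerator and denominator.

**Theorem 3** *Fix the sample sizes and designs, and let $c$ be shared.*

*(a) Let $q^*=n_0\min_{1\le k\le K}\nu_k/b_k$. Then*

$$\sup_\sigma\ \mathbb E\big|c^T(\tilde\theta_g-\theta^*)/\sqrt{V_0}\big|^q$$

*is finite for $0<q<q^*$ and infinite for $q>q^*$.*

*(b) Suppose that every $X_k$ has rank $p$ and that the confidence densities are normal. Then, as $x\to\infty$,*

$$\sup_\sigma\ \mathbb P\big\{|c^T(\tilde\theta-\theta^*)|>x\sqrt{V_0}\big\}\sim\sum_{k=1}^K\mathbb P(W_k>2n_0\log x).$$

*The right side has order $(\log x)^{-\min_{k\ge1}\nu_k/2}$.*

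Every log-concave density of this form has $b_k=\infty$. Inflating the reported covariance by a constant therefore does not help, and neither does a Laplace or Huber-type density. Bounded mean squared error requires polynomial tails with $b_k\le n_0\nu_k/2$. Student densities have $b_k=n_k$, which gives $q^*=n_0\min_k\nu_k/n_k$.

The same analysis applies to any choice of exact studies.

**Corollary 4** *Let $c$ be shared. Suppose that $\nu_k\ge3$ for all $k$ and that $n_j\nu_k>2n_k$ for all $j\ne k$. Then*

$$\sup_\sigma\ \mathbb E\{c^T(\hat\theta_E-\theta^*)\}^2/V<\infty$$

*if and only if $E=\emptyset$ or $E=\{0,\dots,K\}$.*

## 3. Integration without mixing

Corollary 4 gives only boundedness, for a fixed number of studies. We now give conditions, free of $K$, under which each unmixed estimator improves on the internal one.

### 3.1 Every study summarized

**Theorem 5** *Consider the condition*

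$$m_k(\nu_0+2)\le2m_0(\nu_k-4),\qquad k=1,\dots,K. \tag{3}$$

*(a) If (3) holds, then for all designs, all $\sigma$ and all $c\in\mathcal R_0$, the estimator $c^T\hat\theta_S$ is unbiased and has variance at most $V_0$. The inequality is strict if $c$ is linked.*

*(b) If (3) fails, there are designs with the given sizes and ranks, a contrast $c\in\mathcal R_0$ and a vector $\sigma$ for which its mean squared error exceeds $V_0$.*

For $m_k=\nu_k$, Condition (3) reads $2/\nu_0+8/\nu_k\le1$, which is the condition of Khatri and Shah (1974) for two scalar means. Thus ten residual degrees of freedom per study suffice for every study to benefit, whatever the links. By Theorem 2, replacing the internal summary with the internal likelihood turns each of these strict improvements into an unbounded worst-case risk.

If $\sigma_0$ is known, the mixture coincides with the summary estimator that uses the true $\sigma_0$. The proof of (a) then applies with (3) replaced by $m_k\le2(\nu_k-4)$.

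### 3.2 Every study exact

The IPD objective is not convex, and its weights depend on the estimate. We control it under the following condition.

**Condition A (Bounded blocks).** The parameter splits as $\theta=(\beta,\alpha_1,\dots,\alpha_K)$, with each block of dimension at most $d$. The mean of study $0$ depends only on $\beta$, and that of study $k\ge1$ depends only on $(\beta,\alpha_k)$.

Model (1) satisfies Condition A with $d=4$, when $\beta$ collects the internal intercept and the three slopes. No balance or conditioning of the designs is required.

**Theorem 6** *There is a constant $C_d$, depending only on $d$, with the following property. If Condition A holds and $n=\min_kn_k>C_d$, then for all $K$, all designs, all $\sigma$ and all $c\in\mathcal R_0$,*

$$\mathbb E\{c^T(\hat\theta_{IPD}-\theta^*)\}^2\le V+\frac{C_d}{n}\min\{V,\ V_0-V\}.$$

The first term in the minimum gives efficiency $1-O(1/n)$ relative to the oracle, with no restriction on $K$ relative to $n$. The second shows that all but a fraction $C_d/n$ of the oracle's gain is realized, however small that gain is. In particular, $\hat\theta_{IPD}$ strictly improves on the internal estimator for every linked contrast.

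## 4. Discussion and conclusions

In Gaussian linear models with unknown variances, an exact likelihood and a normal confidence density should not be combined without modification. Two repairs are available, and neither needs external records. One can hold $\sigma_0^2$ at its internal estimate, which gives $\hat\theta_S$. Alternatively, one can give the external studies Student confidence densities, which gives $\hat\theta_{IPD}$. The first leaves a convex quadratic problem and so is the more natural target for a distributed algorithm.

Our results do not contradict the limit theorem of Yu et al. (2026), which concerns convergence in distribution at fixed parameter values. The events in Theorem 2 are extremely rare when the studies are large, and simulations at moderate variance ratios will not reveal them. They show that the limit theorem does not extend to a risk guarantee that is uniform in the variances, whereas both unmixed estimators have such a guarantee under the conditions above.

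Several questions remain. The constant in Theorem 6 is not explicit, and we do not know whether Condition A can be weakened to a bound on the ranks $d_k$. The positive results use Gaussian errors and linear links. The lower bound in Theorem 2(b) is less restrictive about the errors: its proof needs only independent error vectors whose densities are bounded below on compact sets.

## Appendix A. Proofs

By translation equivariance we take $\theta^*=0$. Put $Z_k=P_k\varepsilon_k$ and $U_k=|\varepsilon_k-Z_k|^2\sim\chi^2_{\nu_k}$. These variables are all independent, and $W_k=m_k|Z_k|^2/U_k$.

There is a constant $a_k$ with $\mathbb P(U_k<u)\le a_ku^{\nu_k/2}$, and the two sides are asymptotically equal as $u\to0$. Dominated convergence gives two consequences. First, $\mathbb P(W_k>t)$ is asymptotic to a constant times $t^{-\nu_k/2}$. Second, the law of $Z_k$ given $W_k>t$ converges in total variation to the law with density proportional to $|z|^{\nu_k}e^{-|z|^2/2}$ on the column space of $X_k$.

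In A.1 and A.2 we scale so that $\sigma_0=1$. When all external $\sigma_k$ equal $\tau$, we write $\theta=\tau\phi$. Up to an additive constant, the objective is then

$$F(\phi)=n_0\log\big(U_0+|Z_0-\tau X_0\phi|^2\big)+\sum_{k=1}^Kg_k\big(m_k|Z_k-X_k\phi|^2/U_k\big),$$

and $\tilde\phi$ denotes its minimizer.

### A.1 Proof of Theorem 2

We begin with an identity. Write $c=A_0x$. Let $B$ be a combination of $A_1,\dots,A_K$ with positive coefficients, and put $z=(A_0+B)^{-1}c$. Since $A_0(x-z)=Bz$,

$$V_0-z^TA_0z=(x-z)^TA_0(x-z)+2z^TBz. \tag{A.1}$$

If the first term on the right vanishes, then $A_0z=c$ and $Bz=0$, so $c$ is not linked. For $B=\sum_{k\ge1}A_k$ we have $V=z^TA_0z+z^TBz$. Hence $V<V_0$ for every linked $c$.

**Part (a).** Each $\hat\theta_E$, and also the oracle, satisfies $\sum_kw_kX_k^T(y_k-X_k\theta)=0$ for some positive weights $w_k$. Multiply this equation by a vector $x$ with $A_0x=c$ and $X_kx=0$ for $k\ge1$. The result is $c^T\theta=x^TX_0^Ty_0$, which is the internal estimator. In particular, $V=V_0$.

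**Part (b).** Here $g_k(t)=t$. Let $H=\bigcap_{k\ge1}\ker X_k$. The matrix $X_0$ is injective on $H$. Let $Tv$ be the minimizer of $|v-X_0h|$ over $h\in H$, and put $\Pi=I-TX_0$. Then $\Pi$ is a projection with kernel $H$, and its range is $A_0$-orthogonal to $H$.

We claim that $c^T\Pi\ne0$. Otherwise, write $c=A_0x$ and $x=\Pi x+h$ with $h\in H$. Then $0=c^T\Pi x=|X_0\Pi x|^2$. Thus $c=A_0h$, contradicting that $c$ is linked. We can therefore choose $\phi^\circ=\Pi\phi^\circ$ with $c^T\phi^\circ=2\sqrt{V_0}$.

Fix $\eta\in(0,1)$, put $u=\eta^2/\log\tau$, and consider the event

$$|Z_0|\le1,\quad 1\le U_0\le2,\qquad |Z_k-X_k\phi^\circ|\le\eta,\quad u\le U_k\le2u\quad(k\ge1).$$

For large $\tau$, its probability is at least $a(\eta)(\log\tau)^{-(\nu_1+\dots+\nu_K)/2}$ with $a(\eta)>0$. Below, $C$ does not depend on $\eta$ or $\tau$.

On this event every term of $F$ is nonnegative, and $F(\tilde\phi)\le F(\phi^\circ)\le C\log\tau$. Therefore

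$$|Z_k-X_k\tilde\phi|^2\le 2uC\log\tau/m_k\le C\eta^2\qquad(k\ge1).$$

It follows that $|X_k(\tilde\phi-\phi^\circ)|\le C\eta$ for $k\ge1$. Since $\Pi$ vanishes on $H$, this gives $|\Pi\tilde\phi-\phi^\circ|\le C\eta$.

The external terms of $F$ are constant along $H$. Thus $\tilde\phi$ minimizes $|Z_0/\tau-X_0\phi|$ over $\tilde\phi+H$, which means that $\tilde\phi=\Pi\tilde\phi+TZ_0/\tau$. Consequently,

$$|\tilde\phi-\phi^\circ|\le C(\eta+1/\tau).$$

For a small fixed $\eta$ and large $\tau$, we obtain $c^T\tilde\phi\ge\sqrt{V_0}$, that is, $c^T\tilde\theta\ge\tau\sqrt{V_0}$. ∎

### A.2 Proof of Theorem 3

**Upper bounds.** For any $\sigma$, compare the objective at $\tilde\theta_g$ and at $0$. With $G=\sum_{k\ge1}g_k(W_k)$, this gives

$$U_0+|Z_0-X_0\tilde\theta_g|^2\le|\varepsilon_0|^2e^{G/n_0}.$$

Hence

$$|c^T\tilde\theta_g|/\sqrt{V_0}\le|X_0\tilde\theta_g|\le2|\varepsilon_0|e^{G/(2n_0)}. \tag{A.2}$$

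The law of the right side does not depend on $\sigma$, and its factors are independent. Moreover, $\mathbb E\exp\{qg_k(W_k)/(2n_0)\}$ is finite whenever $qb_k<n_0\nu_k$. This proves finiteness in (a).

In (b), (A.2) bounds the probability by

$$\mathbb P(2|\varepsilon_0|>x^\epsilon)+\mathbb P\Big\{\sum_{k\ge1}W_k>2(1-\epsilon)n_0\log x\Big\}.$$

The first term is negligible. For independent nonnegative variables with power tails, the tail of the sum is asymptotic to the sum of the tails. Letting $\epsilon\to0$ gives the upper bound in (b).

**Lower bound in (a).** Let all external $\sigma_k$ equal $\tau$. Since $c$ is shared, for each $k$ it is a positive multiple of $X_k^Th_k$, where $h_k$ is a unit vector in the column space of $X_k$.

If $q>q^*$, choose $k\ge1$ and a finite $b$ with $n_0\nu_k/q<b<b_k$. Consider the event

$$|Z_k|\le3,\quad h_k^TZ_k\ge2,\qquad |Z_l|\le1,\quad1\le U_l\le2\quad(l\ne k).$$

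It has fixed positive probability and is independent of $U_k$. At $\phi^\circ=X_k^+Z_k$ the $k$th term of $F$ vanishes, so $F(\phi^\circ)\le2n_0\log\tau+C$ on this event. On the other hand, $h_k^TX_k\phi\le1$ implies $F(\phi)\ge g_k(m_k/U_k)$.

Take $t_i\to\infty$ with $g_k(t_i)\ge b\log t_i$, and define $\tau_i$ by

$$2n_0\log\tau_i+C+1=b\log t_i .$$

If also $U_k<m_k/t_i$, then necessarily $h_k^TX_k\tilde\phi>1$. The $q$th moment at $\tau=\tau_i$ is thus at least a constant times

$$\tau_i^q\,t_i^{-\nu_k/2}\asymp t_i^{\,qb/(2n_0)-\nu_k/2}\to\infty .$$

**Lower bound in (b).** Fix a small $\epsilon>0$ and a large $L$. Let all external $\sigma_k$ equal $\tau=x^{1+\epsilon}$, and put $t=2(1+\epsilon)n_0\log\tau$. For $k\ge1$, let $\mathcal B_k$ be the event

$$W_k>t,\quad L^{-1}\le|Z_k|\le L,\quad |h_k^TZ_k|\ge2\sqrt\epsilon\,|Z_k|,\qquad |Z_l|\le L,\quad L^{-1}\le U_l\le L\quad(l\ne k).$$

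These events are disjoint for large $x$. By the conditional limit law of $Z_k$, the ratio $\mathbb P(\mathcal B_k)/\mathbb P(W_k>t)$ has a limit, which tends to one as $\epsilon\to0$ and $L\to\infty$.

On $\mathcal B_k$, comparison with $X_k^+Z_k$ gives $F(\tilde\phi)\le2n_0\log\tau+C$, and each term of $F$ is at least $-C$. Here $C$ may depend on $L$. If $|\tilde\phi|\le\tau^{-\epsilon}$, the $k$th term would be $(1+o(1))W_k$, which is too large. So $|\tilde\phi|>\tau^{-\epsilon}$.

As $X_0$ has rank $p$, the internal term is then at least $2n_0(1-\epsilon)\log\tau-C$. The $k$th term is therefore at most $2n_0\epsilon\log\tau+C\le2\epsilon W_k$. Equivalently,

$$|Z_k-X_k\tilde\phi|\le\sqrt{2\epsilon}\,|Z_k|.$$

It follows that $|h_k^TX_k\tilde\phi|\ge(2-\sqrt2)\sqrt\epsilon/L$. Thus $|c^T\tilde\theta|$ is at least a constant times $\tau$, and exceeds $x\sqrt{V_0}$ for large $x$. Finally,

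$$\mathbb P(W_k>t)/\mathbb P(W_k>2n_0\log x)\to(1+\epsilon)^{-\nu_k}.$$

Sum over $k$, and let $\epsilon\to0$ and $L\to\infty$. ∎

### A.3 Proof of Corollary 4

Suppose that $j\in E$ and $k\notin E$. Apply Theorem 3(a) with study $j$ as the internal study. Since $b_k=\infty$, the risk is unbounded relative to the variance from study $j$ alone. That variance is at least $V$.

If all studies are exact, the second inequality in (A.2) applies with each $j$ as the internal study and with $b_k=n_k$. Thus $\mathbb E\,\hat\theta_{IPD}^TA_j\hat\theta_{IPD}$ is bounded in $\sigma$ for every $j$. The claim follows from $(c^T\theta)^2\le V\sum_j\theta^TA_j\theta$.

If $E=\emptyset$, put $w_k=m_k/U_k$ and $z=(\sum_kw_kA_k)^{-1}c$. Given the $U_k$, the estimator has mean zero and variance

$$\sum_kw_k^2z^TA_kz\le(\max_kw_k)\,c^Tz\le V\max_{j,k}(w_k/w_j).$$

The last maximum is integrable because every $\nu_k\ge3$. ∎

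### A.4 Proof of Theorem 5

**Part (a).** Put $w_k=m_k/U_k$ for $k\ge1$, and let

$$s=U_0/m_0,\qquad B=\sum_{k\ge1}w_kA_k,\qquad M=A_0+sB,\qquad z=M^{-1}c .$$

Given the $U_k$, the estimator is normal with mean zero and variance $z^TA_0z+s^2\sum_{k\ge1}w_k^2z^TA_kz$. Applying (A.1) to $sB$ gives

$$V_0-\mathbb E(c^T\hat\theta_S)^2=\mathbb E(x-z)^TA_0(x-z)+2\,\mathbb E[s\,z^TBz]-\mathbb E\Big[s^2\sum_{k\ge1}w_k^2z^TA_kz\Big]. \tag{A.3}$$

The first two expectations are finite, since by (A.1) their integrands are at most $V_0$.

The map $M\mapsto c^TM^{-1}c$ is convex on positive definite matrices. Its derivatives in $w_k$ and in $s$ are $-s\,z^TA_kz$ and $-z^TBz$. Hence $z^TA_kz$ is nonincreasing in $w_k$, and $z^TBz$ is nonincreasing in $s$.

For a positive variable $w$ and a nonnegative nonincreasing function $h$, Chebyshev's association inequality under the size-biased law gives

$$\mathbb E[w^2h(w)]\le\frac{\mathbb Ew^2}{\mathbb Ew}\,\mathbb E[wh(w)].$$

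Here $\mathbb Ew_k^2/\mathbb Ew_k=m_k/(\nu_k-4)$ and $\mathbb Es^2/\mathbb Es=(\nu_0+2)/m_0$. Apply the inequality first to each $w_k$, with the other variables fixed, and then to $s$. With $\kappa=\max_{k\ge1}m_k/(\nu_k-4)$, we obtain

$$\mathbb E\Big[s^2\sum_{k\ge1}w_k^2z^TA_kz\Big]\le\kappa\,\mathbb E[s^2z^TBz]\le\kappa\,\frac{\nu_0+2}{m_0}\,\mathbb E[s\,z^TBz].$$

By (3), the last two terms of (A.3) have a nonnegative sum. The first term is nonnegative, and it is positive when $c$ is linked. The variance is thus finite, and conditional unbiasedness gives unbiasedness.

**Part (b).** Suppose that (3) fails for $k$. Let studies $0$ and $k$ share one coordinate, and let every other coordinate belong to a single study. Use orthonormal designs, and let $c$ select the shared coordinate. With $r=sw_k$ and $\delta=\sigma_0^2/\sigma_k^2$,

$$\frac{\mathbb E(c^T\hat\theta_S)^2/V_0-1}{\delta}=\mathbb E\,\frac{r^2(1-\delta)-2r}{(1+r\delta)^2}.$$

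The integrand is at least $-2$ for $\delta\le1/2$. By Fatou's lemma, the lower limit as $\delta\to0$ is at least $\mathbb E(r^2-2r)$. This is infinite if $\nu_k\le4$. Otherwise it is positive, because

$$\frac{\mathbb Er^2}{\mathbb Er}=\frac{m_k(\nu_0+2)}{m_0(\nu_k-4)}>2 .\qquad∎$$

### A.5 Proof of Theorem 6

We localize the estimator by the likelihood ratio method of Ibragimov and Has'minskii (1981). The following bound, a quantitative form of the superharmonicity of $|x|^{-a}$, makes the argument uniform in $K$.

**Lemma 7** *Let $e\sim N(0,I_N)$ and $0<a<N-2$, and put $\gamma=a(N-2-a)/(8N)$. For every $\mu\in\mathbb R^N$,*

$$\mathbb E\Big(\frac{|e|}{|e-\mu|}\Big)^a\le\Big(1+\frac{|\mu|^2}{3N}\Big)^{-\gamma}.$$

*Proof.* Let $\omega$ be uniform on the unit sphere, and put $\psi(t)=\mathbb E|\omega-x|^{-a}$ for $|x|=t$. We have

$$\Delta_x|\omega-x|^{-a}=-a(N-2-a)|\omega-x|^{-a-2}.$$

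For $t<1$, the bound $|\omega-x|\le2$ therefore gives

$$(t^{N-1}\psi')'\le-2N\gamma\,t^{N-1}\psi .$$

Thus $\psi$ is decreasing, and integration yields $\psi'(t)\le-2\gamma t\psi(t)$. Hence $\psi(t)\le e^{-\gamma t^2}\le(1+t^2)^{-\gamma}$ for $t<1$. For $t>1$, the identity $\psi(t)=t^{-a}\psi(1/t)$ and the inequality $2\gamma\le a$ give $\psi(t)\le(1+t^2)^{-\gamma}$ as well.

Conditioning on $|e|$ now bounds the expectation in the lemma by $\mathbb E(1+|\mu|^2/|e|^2)^{-\gamma}$. The function $v\mapsto(1+|\mu|^2v^{-1/\gamma})^{-\gamma}$ is increasing and concave. Apply Jensen's inequality with $v=|e|^{2\gamma}$, and use

$$(\mathbb E|e|^{2\gamma})^{1/\gamma}\le(\mathbb E|e|^{2N})^{1/N}\le3N .\qquad∎$$

**Step 1: Reduction.** Profile out $\alpha_k$ by projecting study $k$ onto the orthogonal complement of the columns for $\alpha_k$, and divide by $\sigma_k$. The residual of study $k$ becomes

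$$r_k(\beta)=e_k-H_k\beta,\qquad e_k\sim N(0,I_{N_k}),\qquad n_k-d\le N_k\le n_k .$$

After a linear change of $\beta$, we may assume that $\sum_kH_k^TH_k=I$. Then $\|H_k\|\le1$ and $\sum_k\|H_k\|^2\le d$. The contrast involves only $\beta$, and we continue to call it $c$. The oracle is $\beta^\circ=\sum_kH_k^Te_k$, and $V=|c|^2$. The IPD estimator $\hat\beta$ minimizes

$$L(\beta)=\sum_kn_k\log\big(|r_k(\beta)|^2/|e_k|^2\big).$$

From now on, let $Z_k$ be the projection of $e_k$ onto the columns of $H_k$. It has dimension at most $d$, and

$$|r_k(\beta)|^2=U_k+|Z_k-H_k\beta|^2,\qquad \nu_k\ge n_k-2d .$$

Write $\|\cdot\|_q$ for the $L^q$ norm. We use finitely many orders $q$, depending only on $d$. All constants $C$, and the required lower bound on $n$, also depend only on $d$. For independent symmetric variables $\xi_k$ and $q\ge2$, the Khintchine and Minkowski inequalities give

$$\Big\|\sum_k\xi_k\Big\|_q\le C\Big(\sum_k\|\xi_k\|_q^2\Big)^{1/2}. \tag{A.4}$$

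**Step 2: Moments of $\hat\beta$.** Put $f=e^{-L/8}$. For $n\ge4(d+2)$, Lemma 7 with $a=n_k/2$ has $\gamma\ge n_k/64$. Since $(1+v/m)^{-m}$ decreases in $m$,

$$\mathbb Ef(\beta)^2\le\prod_k\Big(1+\frac{|H_k\beta|^2}{3n}\Big)^{-n/64}\le\Big(1+\frac{|\beta|^2}{3n}\Big)^{-n/64}. \tag{A.5}$$

For any fixed $r$ and $n\ge32r$, the right side is at most $C_r(1+|\beta|)^{-r}$.

The gradient $\nabla L(0)=-2\sum_kn_kH_k^Te_k/|e_k|^2$ has bounded $L^q$ norm by (A.4). The Hessian of $L$ has norm at most $2\sum_k\|H_k\|^2n_k/U_k$ everywhere. By Minkowski's inequality, this bound also has bounded $L^q$ norm. Thus

$$\|\nabla L(\beta)\|_q\le C(1+|\beta|).$$

Let $\Gamma$ be a unit cube and $\ell=d+1$. Morrey's inequality applied to $f^{1/\ell}$ gives

$$\sup_\Gamma f\le C\int_\Gamma f\,(1+|\nabla L|^\ell)\,d\beta .$$

Since $f(\hat\beta)\ge f(0)=1$, the Markov and Cauchy–Schwarz inequalities and (A.5) yield

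$$\mathbb P(\hat\beta\in\Gamma)\le C\int_\Gamma(1+|\beta|)^{\ell-r/2}\,d\beta .$$

Choose $r$ large in terms of $d$ and sum over a tiling by unit cubes. This proves $\|\hat\beta\|_{24}\le C$.

**Step 3: Distance from the oracle.** Put $w_k(\beta)=n_k/|r_k(\beta)|^2$ and $h_k=H_kc$. The likelihood equation is $\sum_kw_kH_k^Tr_k=0$ at $\hat\beta$. Also, $\beta^\circ-\hat\beta=\sum_kH_k^Tr_k(\hat\beta)$. Hence, for any scalar $\lambda$,

$$c^T(\beta^\circ-\hat\beta)=\sum_{k=0}^K\{1-\lambda w_k(\hat\beta)\}\,h_k^Tr_k(\hat\beta). \tag{A.6}$$

For a set $J$ of studies, define

$$T_J(\beta)=\sum_{k\in J}\{1-w_k(\beta)\}h_k^Tr_k(\beta),\qquad R_J(\beta)=\sum_{k\in J}h_k^Tr_k(\beta),\qquad \eta_J^2=\sum_{k\in J}|h_k|^2 .$$

Also put

$$\zeta_k=\frac{|U_k-n_k|}{U_k}+(1+|Z_k|)^2\Big(\frac1{U_k}+\frac{2n_k}{U_k^2}\Big),$$

so that $\|\zeta_k\|_q\le Cn^{-1/2}$.

At $\beta=0$, the summands of $T_J$ are independent, symmetric and bounded in absolute value by $|h_k||Z_k|\zeta_k$. Thus $\|T_J(0)\|_4\le C\eta_Jn^{-1/2}$ by (A.4). The gradient of the $k$th summand is

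$$-(1-w_k)H_k^Th_k-2n_k\,(h_k^Tr_k)\,H_k^Tr_k/|r_k|^4 .$$

Because $|Z_k-H_k\beta|\le(1+|Z_k|)(1+|\beta|)$, its norm is at most $|h_k|\,\|H_k\|\,\zeta_k(1+|\beta|)^2$. Therefore

$$|T_J(\hat\beta)|\le|T_J(0)|+(1+|\hat\beta|)^3\sum_{k\in J}|h_k|\,\|H_k\|\,\zeta_k .$$

We have $\sum_{k\in J}|h_k|\,\|H_k\|\le\eta_J\sqrt d$. Step 2 and the Hölder and Minkowski inequalities now give

$$\|T_J(\hat\beta)\|_4\le C\eta_Jn^{-1/2}. \tag{A.7}$$

Similarly, $|R_J(\hat\beta)|\le|\sum_{k\in J}h_k^Te_k|+\eta_J|\hat\beta|$, so $\|R_J(\hat\beta)\|_4\le C\eta_J$.

We use (A.6) in two ways. With $\lambda=1$ and $J=\{0,\dots,K\}$, we have $\eta_J^2=V$. Then (A.7) gives

$$\mathbb E\{c^T(\hat\beta-\beta^\circ)\}^2\le CV/n .$$

Next take $\lambda=1/w_0(\hat\beta)=|r_0(\hat\beta)|^2/n_0$, for which $\|\lambda-1\|_4\le Cn^{-1/2}$ by Step 2. The internal term in (A.6) vanishes. With $J=\{1,\dots,K\}$, the sum equals $\lambda T_J(\hat\beta)+(1-\lambda)R_J(\hat\beta)$, so its second moment is at most $C\eta_J^2/n$.

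In the present coordinates, $c$ lies in the range of $H_0^TH_0$, whose nonzero eigenvalues $v$ satisfy $1-v\le1/v-1$. Hence

$$\eta_J^2=c^T(I-H_0^TH_0)c\le c^T(H_0^TH_0)^+c-|c|^2=V_0-V .$$

Finally, translation equivariance makes $\hat\beta-\beta^\circ$ a function of the oracle residuals, which are independent of $\beta^\circ$. Therefore

$$\mathbb E(c^T\hat\beta)^2=V+\mathbb E\{c^T(\hat\beta-\beta^\circ)\}^2\le V+\frac Cn\min\{V,\ V_0-V\}.\qquad∎$$
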